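\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calX}{\mathcal X}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Alg}{\mathsf{Alg}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\proofinappendix}[1]{\par\noindent\emph{Proof.} See Appendix~\ref{#1}.\par}

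\title{One Kernel on Which GP--UCB Has Linear Regret\\ for Every Exploration Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that GP--UCB with unit ridge can fail on a learnable kernel bandit
however its exploration multiplier is tuned. Given $0<\alpha\le1/4$, we build
a continuous kernel on $[0,1]$ whose unit RKHS ball has minimax regret
$\Theta(T^{1-\alpha})$ at all horizons. Under a single function in this ball,
every GP--UCB rule has expected regret at least $cT$ for all $T$. The
multipliers may be arbitrary positive numbers: random, data-dependent,
unbounded, and chosen with knowledge of the truth. With probability bounded
below, the rule never queries a near-optimal point.

This strengthens the fixed-kernel separation of Xu (2026), which treats two
schedules along a sequence of horizons for $\alpha<1/4$. Our range of $\alpha$
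is sharp. At the endpoint the maximal information gain is $\Theta(\sqrt T)$,
so the classical sufficient condition $\Gamma_T=o(\sqrt T)$ cannot be relaxed
to $O(\sqrt T)$ by any calibration. The same kernel defeats expected
improvement with any incumbent, and a truncation defeats every LinUCB
multiplier in dimension $O(\sqrt T)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:introduction}

An optimistic learner uses one estimator for two purposes. The estimator
predicts rewards, and it selects the data on which it will later be fitted.
GP--UCB does so by maximizing $m_t+\beta_ts_t$, where $m_t$ and $s_t$ are a
Gaussian-process posterior mean and standard deviation
\citep{srinivas2010gaussian}. Self-normalized confidence bounds pay for this
feedback with a multiplier of order $\sqrt{\Gamma_t}$, where $\Gamma_t$ is the
maximal information gain \citep{abbasi2012thesis,chowdhury2017kernel}. The
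resulting regret bound is sublinear when $\Gamma_T=o(\sqrt T)$. Many problems
beyond this threshold are still learnable, and \citet{vakili2021open} asked
whether narrower confidence intervals would extend the guarantee to them.

The closest earlier work is the fixed-kernel separation of
\citet{xu2026bellman}. For each $\alpha<1/4$ it gives a kernel on a countable
compact space and a sequence of horizons at which the minimax regret is
$\Theta(T^{1-\alpha})$, while two standard GP--UCB schedules have linear
regret. Those schedules fail because they explore too much. Localized,
predictable, and data-dependent multipliers are left open there.

Other negative results also restrict the tuning or leave the acquisition rule
aside. For Mat\'ern kernels, \citet{wang2026suboptimality} obtain a polynomial
gap for prespecified polynomial schedules under a uniform-confidence
assumption. \citet{benyahmed2026} give a planar action set on which LinUCB has
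linear regret for every sufficiently small constant multiplier.
\citet{lattimore2023adaptive}, in continuous time, and \citet{hu2026tight}, in
discrete time, prove that the width $\sqrt{\Gamma_t}$ is necessary for some
adaptive designs. These designs are chosen by the analyst, and the latter
paper lists the regret of GP--UCB with fixed regularization as a remaining
question.

We give one instance on which all positive multipliers fail. The main
obstacle is that a rule may take $\beta_t$ so large that it samples a point of
almost maximal variance, collect apparently nonadaptive data in this way, and
then turn greedy. However, any finite multiplier resolves an exact tie in
variance in favor of the larger mean. Our kernel contains many such ties and
stores the outcome of each in the posterior covariance, so that the rule
repeats the same choice for a long time. The repeated choices bias the
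estimate at the optimal action. That action then has both a smaller mean and a
smaller variance than some other action, and no multiplier can select it.

\subsection{Main contributions}
\begin{enumerate}[leftmargin=2em]
\item One kernel on $[0,1]$ and one truth give linear regret at every horizon
for every tuned GP--UCB rule, while the minimax regret is
$\Theta(T^{1-\alpha})$ (Theorem~\ref{thm:main}).

\item The construction reaches $\alpha=1/4$ and $\Gamma_T=\Theta(\sqrt T)$
with no logarithmic loss. Known upper and lower bounds show that neither
threshold can be improved (Proposition~\ref{prop:sharp}).

\item The failure extends to expected improvement, to probability of
improvement with an optimistic target, and to LinUCB in dimension
$O(\sqrt T)$ (Corollaries~\ref{cor:acquisition} and~\ref{cor:linear}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} fixes the class of rules. Section~\ref{sec:separation}
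states the separation, constructs the kernel, and draws the consequences.
Appendix~\ref{app:trajectory} analyzes the trajectory of an arbitrary rule on
this kernel, and Appendix~\ref{app:proofs} completes the proofs.

\section{Kernel bandits with arbitrary exploration multipliers}
\label{sec:model}

\paragraph{Problem.}
Let $k$ be a continuous positive-semidefinite kernel on a compact set $\calX$
with $k(x,x)\le1$, and let $\calF$ be the unit ball of its reproducing kernel
Hilbert space (RKHS). In round $t$ the learner selects $X_t$ and sees
$Y_t=f(X_t)+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. Put
\[
    \Reg_T=\sum_{t=1}^T\Bigl\{\max_{\calX}f-f(X_t)\Bigr\},
    \qquad
    \mathfrak R_T^\star=\inf_{\Alg}\sup_{f\in\calF}\E_f\Reg_T,
\]
\[
    \Gamma_T=\sup_{x_1,\ldots,x_T\in\calX}
       \frac12\log\det\bigl(I+[k(x_i,x_j)]_{i,j\le T}\bigr),
    \qquad \Gamma_0=0.
\]
As in \citet{xu2026bellman}, $m_t$ and $s_t$ are computed from the first $t-1$
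observations, with prior mean zero, covariance $k$, and ridge parameter one.

\begin{definition}[Tuned GP--UCB rule]
\label{def:tuned}
A nonanticipating, possibly randomized algorithm is a \emph{tuned GP--UCB
rule} if, almost surely, for every $t$ there is $\beta_t\in(0,\infty)$ such
that
\[
    X_t\in\argmax_{x\in\calX}\{m_t(x)+\beta_ts_t(x)\}.
\]
\end{definition}

There is no growth, monotonicity, or coverage requirement, and ties may be
broken in any way. The rule may be designed for a given horizon and a given
truth.

\paragraph{Actions as Gaussian variables.}
We specify a kernel through a feature map $\varphi$ into a Hilbert space of
centered, jointly Gaussian variables, with covariance as the inner product.
Then $\calF=\{\langle\theta,\varphi(\cdot)\rangle:\|\theta\|\le1\}$. Suppose
the feature $a$ has been queried $n_a$ times before round $t$, with total
response $S_a$, and let $V=I+\sum_an_a\,a\otimes a$. The posterior extends to
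all variables $z,z'$ in the space:
\[
    m_t(z)=\Bigl\langle z,V^{-1}\sum_aS_aa\Bigr\rangle,
    \qquad
    \Cov_t(z,z')=\langle z,V^{-1}z'\rangle,
    \qquad
    s_t^2(z)=\Cov_t(z,z).
\]
With residuals $R_a=S_a-n_am_t(a)$, the normal equations and the
Cauchy--Schwarz inequality give
\begin{align}
\label{eq:normal}
    m_t(z)&=\sum_a\Cov_t(z,a)S_a=\sum_a\langle z,a\rangle R_a,\\
\label{eq:projection}
    m_t(z)^2&\le s_t^2(z)\sum_{a:\,n_a>0}S_a^2/n_a .
\end{align}
Further data or conditioning can only reduce a variance. Also, $n$
observations of a variable of variance $B$ leave variance $(1/B+n)^{-1}$.

\section{A fixed-kernel separation for every multiplier}
\label{sec:separation}

\subsection{The separation and its threshold}

\begin{theorem}[Fixed-kernel separation: all tuned GP--UCB rules versus minimax]
\label{thm:main}
There is a universal constant $p>0$ with the following property. For every
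$0<\alpha\le1/4$ there are a continuous kernel $k$ on $[0,1]$ with
$k(x,x)\le1$ and a function $f^\dagger\in\calF$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Over all horizons $T\ge1$,
\[
    \mathfrak R_T^\star=\Theta(T^{1-\alpha}),
    \qquad
    \Gamma_T=\Theta(T^{1-2\alpha}).
\]
One algorithm attains the minimax order without knowing $T$.
\item Every tuned GP--UCB rule satisfies
\begin{equation}
\label{eq:main}
    \Pp_{f^\dagger}\Bigl(
       f^\dagger(X_t)\le\max_{[0,1]}f^\dagger-\tfrac16
       \ \text{ for every }t\ge1\Bigr)\ge p .
\end{equation}
\end{enumerate}
In particular, every tuned rule has $\E_{f^\dagger}\Reg_T\ge pT/6$ for all
$T$, and its ratio to the minimax regret is $\Omega(T^\alpha)$.
\end{theorem}

\proofinappendix{app:proof-main}

Both schedules studied by \citet{xu2026bellman} are tuned rules. So are
constant and logarithmic multipliers, radii based on the realized determinant,
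and schedules that alternate between heavy exploration and nearly greedy play.
The next statement, assembled from known results, shows that the range of the
theorem is complete.

\begin{proposition}[Sharpness of the threshold]
\label{prop:sharp}
Let $\calX\subset\R^d$ be compact. If $\Gamma_T=o(\sqrt T)$, then some
deterministic multiplier sequence gives $\sup_{f\in\calF}\E_f\Reg_T=o(T)$. The
same conclusion holds if $\mathfrak R_T^\star=O(T^{1-\alpha})$ for some
$\alpha>1/4$.
\end{proposition}

\proofinappendix{app:proof-sharp}

\subsection{Construction of the kernel}
\label{sec:construction}

A \emph{sum-zero vector} with given precisions is a family of independent
centered Gaussian variables with those precisions, conditioned to sum to zero.
If independent Gaussians have means $\mu_i$ and variances $r_i$, this
conditioning yields
\begin{equation}
\label{eq:sum-zero}
    \text{means }\ \mu_i-\pi_i\sum_j\mu_j,
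    \qquad
    \text{covariances }\ r_i\1\{i=j\}-r_i\pi_j,
    \qquad
    \pi_i:=\frac{r_i}{\sum_jr_j}.
\end{equation}

Fix a small absolute constant $\tau>0$ and then a large constant $K_1$, both
determined in Appendix~\ref{app:trajectory}. Put $\kappa=1/10$ and
$K_b=(1+\tau)^{b-1}K_1$ for $b\ge1$. We first define a countable set of
features, called \emph{arms}. All the primitive variables and sum-zero vectors
below are mutually independent.

\paragraph{Blocks.}
For block $b$ write $K=K_b$ and
\[
    N=N_b=\lceil K/\tau^4\rceil,\qquad
    M=\lceil K^{1/2}\rceil,\qquad
    G=K^{3/8},\qquad
    \Lambda=\frac{2K}{3(1-\kappa^2)}.
\]
The block has a shared variable $w=w_b$ of variance $1/(NK)$, which is not an
arm, and $N$ \emph{cells}. Each cell has its own variable $u$ of variance
$2/K$ and its own sum-zero vector $(y_1,y_2,y_3)$ with precisions
\[
    (\Lambda_1,\Lambda_2,\Lambda_3)=(\Lambda-\tfrac12,\Lambda,\Lambda).
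\]
The arms of the cell are the \emph{probe} $u$ and the six \emph{signed arms}
\begin{equation}
\label{eq:signed}
    x_{i,\sigma}=y_i+\sigma\kappa\ell_iu+w,
    \qquad i\in\{1,2,3\},\quad\sigma\in\{+,-\},
    \qquad
    (\ell_1,\ell_2,\ell_3)=\Bigl(1-\frac\tau K,1,1\Bigr).
\end{equation}
The block also has $M$ \emph{damping arms} $z_l=\eta_l+Gw$, where
$(\eta_1,\ldots,\eta_M)$ is a sum-zero vector with all precisions equal to
$(1+3\tau)K$. Probes, signed arms, and damping arms are called \emph{block
arms}. By \eqref{eq:sum-zero}, $\|y_i\|^2=(1-\kappa^2)/K+O(K^{-2})$. For large
$K_1$, a block has at most $8N$ arms, each of variance at most $2/K$.

\paragraph{The remaining arms and the truth.}
Add a \emph{hub} $h$ and \emph{starter arms} $e_1,\ldots,e_{100}$, all of
variance one, and \emph{padding arms} $v_1,v_2,\ldots$ with
$\|v_j\|=j^{-\alpha/(1-2\alpha)}$. The last arm is
\begin{equation}
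\label{eq:optimal-arm}
    a^\star=\frac1{20}\sum_{i=1}^{100}e_i+Z,
    \qquad
    Z=\frac{400}{\tau}\sum_{b\ge1}\sqrt{K_b}\,w_b .
\end{equation}
Since $\|Z\|^2=(400/\tau)^2\sum_b1/N_b$, we have $\|a^\star\|\le1$ for large
$K_1$. The truth has parameter
\[
    \theta^\dagger=\frac14h+\frac1{12}\sum_{i=1}^{100}e_i,
    \qquad \|\theta^\dagger\|<1.
\]
Its reward is $5/12$ at $a^\star$, $1/4$ at the hub, $1/12$ at each starter,
and zero at every other arm.

\paragraph{The kernel on the interval.}
List the arms as $a_1,a_2,\ldots$, and note that $\|a_j\|\to0$. Let $\psi_j$
be the tent function on $[1/(j+1),1/j]$ with height one at the midpoint. Define
\[
    \varphi(x)=\sum_{j\ge1}\psi_j(x)a_j,
    \qquad
    k(x,x')=\langle\varphi(x),\varphi(x')\rangle,
    \qquad
    f^\dagger(x)=\langle\theta^\dagger,\varphi(x)\rangle .
\]
Then $\varphi$ is continuous on $[0,1]$ and $k(x,x)\le1$.

\begin{remark}[The mechanism]
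\label{rem:mechanism}
A block arm can beat the hub only if its variance is almost the largest among
block arms. Every rule therefore passes through the blocks in the same order.
In a cell it first queries the probe about $K/2$ times, and the estimate of $u$
acquires a random sign. The arms $x_{i,+}$ and $x_{i,-}$ then have equal
variance, so the rule follows that sign.

Two small perturbations make the rule keep this sign, even for very large
multipliers. The offset $1/2$ in $\Lambda_1$ gives index $1$ the largest
variance when the three counts agree, and the defect in $\ell_1$ makes that
index favor the sign already used. The queried arms thus overpredict their
zero rewards, and the posterior compensates by lowering $w$. Before the sign
can become stale, the damping arms pin down $w$ and the next block takes over.
The starters protect the construction until the first block begins to act.
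\end{remark}

\subsection{Other acquisition functions}

Several acquisition functions select a GP--UCB maximizer for an implicit,
data-dependent multiplier. For probability of improvement this is noted by
\citet{jones2001taxonomy} and \citet{wang2016estimation}. A result for all
multipliers therefore applies to them.

\begin{corollary}[Improvement-based rules]
\label{cor:acquisition}
On the kernel of Theorem~\ref{thm:main}, the bound \eqref{eq:main} holds for
every algorithm that maximizes, in each round, one of the following criteria.
The parameters $\zeta_t\in\R$ and $\omega_t>0$ may depend on the history, and
$\xi\sim N(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Expected improvement $\E_\xi\{m_t(x)+\omega_ts_t(x)\xi-\zeta_t\}_+$.
\item Probability of improvement $\Pp_\xi\{m_t(x)+s_t(x)\xi>\zeta_t\}$, with
$\zeta_t>\max_xm_t(x)$.
\end{enumerate}
\end{corollary}

\proofinappendix{app:proof-acquisition}

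Earlier inconsistency examples for expected improvement use noiseless data,
with estimated prior parameters \citep{bull2011convergence} or Gaussian
kernels \citep{yarotsky2013examples}. Here the kernel is fixed, the noise
model is correct, and the truth lies in the unit RKHS ball.

\subsection{Finite-dimensional consequence}

\begin{corollary}[LinUCB in dimension $O(\sqrt T)$]
\label{cor:linear}
For every $T$ there is a set of $O(\sqrt T)$ actions in the unit ball of
$\R^d$, with $d=O(\sqrt T)$, whose minimax regret over the unit parameter ball
is $O(T^{3/4})$. Under one parameter in that ball, unit-ridge LinUCB has
expected regret at least $pT/6$ for every nonanticipating choice of
multipliers in $(0,\infty)$.
\end{corollary}

\proofinappendix{app:proof-linear}

\subsection{Resolved and open questions}

\citet{xu2026bellman} asks whether data-dependent calibration can remove the
gap between GP--UCB and the minimax regret, and whether a linear-bandit
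separation is possible with $d=o(T)$. In the worst case over kernels,
Theorem~\ref{thm:main} answers the first question negatively.
Corollary~\ref{cor:linear} answers the second positively.

The theorem has three limits. First, the constant $p$ is very small, because
the proof conditions on an unlucky initial segment of noise. We do not know
whether $p$ can be taken close to one. Second, the ridge is fixed and the
multiplier is finite. We make no claim about growing ridges, which can restore
sublinear regret \citep{whitehouse2023sublinear}, or about variance
maximization with ties broken independently of the responses. Third, the
kernel is not stationary, and the proof uses exact ties in posterior variance.
It does not decide the corresponding question for Mat\'ern kernels.

\section{Conclusion}

The exploration multiplier can only trade posterior mean against posterior
standard deviation. In our example the optimal action loses on both counts, as
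a result of data that the rule itself collected. This can happen at
$\Gamma_T\asymp\sqrt T$, exactly where the classical guarantee ends. A
no-regret guarantee for all kernels with that growth must therefore change the
estimator or the sampling rule.

\clearpage
\appendix

\section{The trajectory of a tuned rule}
\label{app:trajectory}

Fix a tuned rule and the truth $f^\dagger$. Constants $C_0,C_1$ and those in
$O(\cdot)$ are absolute, and $\tau$ is small enough in terms of them. We write
$o(1)$ for a quantity bounded by a deterministic function of $(\tau,K_1)$ that
vanishes as $K_1\to\infty$ with $\tau$ fixed. Such bounds are uniform over
rounds, blocks, and rules, and $o(x)$ means $o(1)x$. We take $K_1$ large after
fixing $\tau$. Neither constant depends on $\alpha$.

The score of a point $x$ in the $j$th interval is $\psi_j(x)$ times the score
of $a_j$. An unqueried padding arm has positive score, so the rule selects only
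midpoints. We write $A_t$ for the arm pulled in round $t$. Because
$0<\beta_t<\infty$, an arm is not pulled if it is \emph{dominated}, meaning
that another arm has mean and variance at least as large, with one inequality
strict. Counts in round $t$ refer to rounds $1,\ldots,t-1$, and we often drop
the subscript $t$.

\subsection{The noise event}

Give each arm an independent stack of noises, and let $W_a(n)$ be the sum of
the first $n$ entries for arm $a$. Block arms have zero reward, so
$S_a=W_a(n_a)$ for them. Let $\overline W_b(n)$ be the sum of the first $n$
noises observed at signed arms of block $b$, in chronological order. If there
are finitely many such pulls, extend this sequence by independent noises.

For a cell $g$ with probe $u$, define
\begin{align*}
    U_g&=K^{-1/2}W_u(\lfloor K/2\rfloor),\\
    \rho_g&=\tau(1+|U_g|)
      +\max_{|n-K/2|\le5\tau K}\bigl|K^{-1/2}W_u(n)-U_g\bigr|
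      +K^{-1/2}\sum_{i,\sigma}\max_{n\le5\tau K}|W_{x_{i,\sigma}}(n)|.
\end{align*}
For $b\ge1$, let $\calE_b$ be the event that, in block $b$,
\begin{gather}
\label{eq:walks}
    |W_a(n)|\vee|\overline W_b(n)|\le\sqrt{8n\log(nK)}
    \qquad\text{for all arms $a$ of the block and all }n\ge1,\\
\label{eq:averages}
    \frac12\le\frac1N\sum_g|U_g|\le1,
    \qquad
    \frac1N\sum_g\rho_g\le C_0\sqrt\tau .
\end{gather}
Put $n_\ast=\lceil K_2\rceil$. Let $\calE_0$ be the event that, for all
$n\ge1$ and $i\le100$,
\begin{equation}
\label{eq:start}
    \frac{n/4+W_h(n)}{n+1}\ge\frac18,
    \qquad
    -2\le\frac{n/12+W_{e_i}(n)}{n+1}\le
    \begin{cases}-1,&n\le n_\ast,\\ 1,&n>n_\ast.\end{cases}
\end{equation}
As long as $a^\star$ has not been pulled, these ratios are the posterior means
of $h$ and $e_i$ after $n$ pulls.

\begin{lemma}[Positive probability]
\label{lem:event}
For a suitable $C_0$, the event $\calE=\bigcap_{b\ge0}\calE_b$ has probability
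at least $p:=\Pp(\calE_0)/2$, and $p>0$.
\end{lemma}

\begin{proof}
A standard Gaussian walk satisfies $|W(j)|\le j/8$ for all $j$ with positive
probability, by the strong law and the full support of its initial segments.
For the hub, require $W_h(1)\ge0$ and impose this bound on the later
increments. For each starter, require the first $n_\ast$ ratios to lie in
$(-2,-1)$ and impose the same bound on the later increments. These independent
requirements have positive probability and imply \eqref{eq:start}.

Now condition on the hub and starter stacks. The block stacks keep their law.
Each $\overline W_b$ is still a standard Gaussian walk, because an arm is
selected before its next noise is revealed. By a union bound,
\eqref{eq:walks} fails with probability $O(NK^{-4})$. The pairs $(U_g,\rho_g)$
are independent and identically distributed, with
$\E|U_g|=\pi^{-1/2}+o(1)$ and, by Doob's inequality, $\E\rho_g^2=O(\tau)$.
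By Chebyshev's inequality, \eqref{eq:averages} fails with probability
$O(1/N)$. The sum of these probabilities over all blocks is $o(1)$, and hence
at most $1/2$.
\end{proof}

Let $t^\star\le\infty$ be the first round in which $a^\star$ is pulled.
\emph{For the rest of this appendix we work on $\calE$, in a round
$t\le t^\star$.} The blocks, the hub, and the starters are then independent
under the posterior, so \eqref{eq:normal} and \eqref{eq:projection} apply to
each block separately. Define the \emph{level} $\Pi_t$ by
\[
    1/\Pi_t=\max\{s_t^2(a):a\text{ is a block arm}\}.
\]
It is nondecreasing and at least $K_1/2$. Call a block \emph{dormant} if
$\Pi<(1-\tau)K$, \emph{active} if $(1-\tau)K\le\Pi\le(1+4\tau)K$, and
\emph{expired} otherwise.

Given $w$, the cells and the damping vector of a block are independent under
the posterior. Let $\lambda_a\in\{0,1,G\}$ be the coefficient of $w$ in the arm
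$a$. The first identity in \eqref{eq:normal}, applied conditionally on $w$,
gives for every arm $x$ of the block
\begin{equation}
\label{eq:given-w}
    \E_t[x\mid w]=\lambda_xw+\sum_a\Cov_t(x,a\mid w)\,(S_a-n_a\lambda_aw),
\end{equation}
where $\E_t$ denotes posterior expectation.

\subsection{Block arms are pulled at almost maximal variance}

\begin{lemma}[Balance]
\label{lem:balance}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every block arm satisfies $n_a\le3\Pi$ and $|m(a)|=o(1)$.
\item Every expired block satisfies
\[
    s^2(w)\le\frac{2}{\tau K^{5/4}\Pi},
    \qquad
    m(w)^2=O\Bigl(\frac{\log\Pi}{\tau^5K^{1/4}\Pi}\Bigr).
\]
\item If $A_t$ is a block arm, then $1/s^2(A_t)\le(1+o(1))\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $t$, assuming only that (iii) held in earlier rounds
with the factor $2$.

\emph{Counts.}
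An arm with $n$ pulls has variance at most $1/n$. Considering its last pull
gives $n_a\le2\Pi+1\le3\Pi$. A block with no pulls has zero means and is not
expired, since its probes have variance $2/K$. Consider a block with at least
one pull. Its arms have variance at most $2/K$, so the induction hypothesis
gives $K\le4\Pi$. By \eqref{eq:walks} and \eqref{eq:projection},
\begin{equation}
\label{eq:crude}
    S_a^2=O(n_a\log\Pi),
    \qquad
    m(w)^2=O\bigl(s^2(w)N\log\Pi\bigr).
\end{equation}

\emph{Expired blocks.}
Put $r_l=1/\{(1+3\tau)K+n_{z_l}\}$, so that $r_l\ge1/(4\Pi)$. By
\eqref{eq:sum-zero}, the posterior variance of $z_l$ given $w$ is
$(1/r_l+1/\sum_{j\ne l}r_j)^{-1}$. It is at most $1/\Pi$, and therefore
\[
    \Pi\le(1+3\tau)K+n_{z_l}+\frac{4\Pi}{M-1}.
\]
Since $\Pi>(1+4\tau)K$, it follows that $n_{z_l}\ge\tau\Pi/2$ for every $l$.
The variable $Gw$ is the average of the $z_l$. Its posterior variance is at
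most the mean squared error of the average of their sample means under the
same fixed design, which is at most $2/(\tau M\Pi)$. Now (ii) follows from
$G^2M\ge K^{5/4}$ and \eqref{eq:crude}.

\emph{Means.}
We have $m(w)^2=O(\log\Pi/\Pi)$. This follows from (ii) if the block is
expired, and otherwise from \eqref{eq:crude} with
$s^2(w)\le1/(NK)\le2/(N\Pi)$. Moreover, every arm $x$ of the block satisfies
\[
    \sum_a|\Cov_t(x,a\mid w)|\le7/\Pi .
\]
For an arm of a cell there are at most seven nonzero terms, each at most
$1/\Pi$. For a damping arm, \eqref{eq:sum-zero} shows that the sum is twice the
conditional variance. Averaging \eqref{eq:given-w} over $w$ now gives
\[
    |m(x)|\le G|m(w)|+\frac7\Pi\max_a\bigl\{|S_a|+3\Pi G|m(w)|\bigr\}
    =O\bigl(\Pi^{-1/8}\sqrt{\log\Pi}\bigr)=o(1),
\]
because $G\le(4\Pi)^{3/8}$. This proves (i).

\emph{The current pull.}
Suppose $A_t$ is a block arm. Until the first block pull, an unqueried hub
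dominates all block arms. The hub has therefore been pulled, and $m(h)\ge1/8$
by \eqref{eq:start}. Comparing $A_t$ with the hub gives
$\beta_ts(A_t)\ge1/8-o(1)$. Comparing it with a block arm of variance $1/\Pi$
gives $\beta_t\{\Pi^{-1/2}-s(A_t)\}\le o(1)$. Dividing the second inequality by
the first proves (iii) and closes the induction.
\end{proof}

In a cell, let $n_u$ be the count of the probe and $n$ the total count of the
signed arms. We write $n_g$ for $n$ when the cell must be named.

\begin{lemma}[Counts in a block]
\label{lem:counts}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item No signed arm is pulled while its block is dormant. No damping arm is
pulled while $\Pi\le(1+\tau)^2K$.
\item In an active block, every signed arm has count at most $5\tau K$, and
every probe satisfies $|n_u-K/2|\le5\tau K$. In particular, $n\le30\tau K$.
\item In an active block with $\Pi\ge(1+\tau)K$, every cell has
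$n\ge0.9\,\tau K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a cell and put $P=K/2+n_u$. Using only the probe data gives an upper bound
on $s^2(u)$, and conditioning on all other primitive variables gives a lower
bound:
\begin{equation}
\label{eq:probe-variance}
    \frac1{P+\kappa^2n}\le s^2(u)\le\frac1P .
\end{equation}
The definition of $\Pi$, and Lemma~\ref{lem:balance}(iii) at the last pull of
the probe, then yield
\begin{equation}
\label{eq:probe-count}
    \Pi-\kappa^2n\le P\le\max\{K/2,(1+o(1))\Pi\}.
\end{equation}
Given only the data of this probe, with or without conditioning on $w$, each
signed arm of the cell has variance $(1+o(1))B(P)$, where
\[
    B(P)=\frac{1-\kappa^2}{K}+\frac{\kappa^2}{P},
    \qquad
    \min\{K,P\}\le\frac1{B(P)}\le(1-\kappa^2)K+\kappa^2P .
\]

(i) At the first signed pull in the cell we have $n=0$, so $P\ge\Pi$.
Lemma~\ref{lem:balance}(iii) gives $1/\Pi\le(1+o(1))B(\Pi)$, that is,
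$\Pi\ge(1-o(1))K$. A damping arm has prior variance
$(1+o(1))/\{(1+3\tau)K\}$. It can thus be pulled only when
$\Pi\ge(1+3\tau-o(1))K>(1+\tau)^2K$.

(ii) Let $a$ be a signed arm with the largest count in the cell, and suppose
$n_a\ge1$. Let $\Pi'$ and $P'$ be the values of $\Pi$ and $P$ at its last pull.
Its precision in that round was at least $(1-o(1))/B(P')+n_a-1$. By
Lemma~\ref{lem:balance}(iii) and \eqref{eq:probe-count},
\[
    n_a\le\Pi'-\min\{K,P'\}+o(K)\le\max\{4\tau K,\kappa^2n\}+o(K).
\]
Since $\kappa^2n\le0.06\,n_a$, we obtain $n_a\le5\tau K$. The bound on
$n_u-K/2=P-K$ now follows from \eqref{eq:probe-count}.

(iii) Condition on $w$ and on the probe data, and whiten the variables of the
cell. Each signed pull adds to their precision matrix a rank-one term of norm
$(1+o(1))B(P)$. Hence every signed arm $a$ has
\[
    s^2(a)\ge(1-o(1))\frac{B(P)}{1+nB(P)} .
\]
Together with \eqref{eq:probe-count}, this gives
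$\Pi\le(1-\kappa^2)K+\kappa^2\Pi+n+o(K)$. Thus
$n\ge(1-\kappa^2)\tau K-o(K)\ge0.9\,\tau K$.
\end{proof}

\subsection{The posterior covariance stores a sign}

\begin{lemma}[Memory]
\label{lem:memory}
Consider a cell of an active block in which all signed pulls so far, if any,
have had the sign $\sigma_0$. Then for every $i$ there is $j$ such that
$s(x_{j,\sigma_0})\ge s(x_{i,-\sigma_0})$.
\end{lemma}

\begin{proof}
Observing $u$ or $-u$ gives the same posterior covariance, so we may take
$\sigma_0=+$. Let $n_i$ be the count of $x_{i,+}$, and put
\[
    r_i=\frac1{\Lambda_i+n_i}=\frac{1+O(\tau)}{\Lambda},
    \qquad
    \pi_i=\frac{r_i}{r_1+r_2+r_3}=\frac13+O(\tau).
\]
Given $(u,w)$, and before the sum-zero constraint is imposed, the $y_i$ are
independent under the posterior, with variances $r_i$ and means
$r_i\{S_{x_{i,+}}-n_i(\kappa\ell_iu+w)\}$. By \eqref{eq:sum-zero}, $y_i$
therefore has conditional variance $V_i=r_i(1-\pi_i)$ and conditional mean
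$\text{const}-\kappa d_iu-c_iw$, where
\[
    c_i=r_i\sum_j\pi_j(n_i-n_j),
    \qquad
    d_i=r_i\sum_j\pi_j(\ell_in_i-\ell_jn_j).
\]
Write $q=s^2(u)$ and $\gamma=\Cov_t(u,w)$. The law of total variance gives
\begin{equation}
\label{eq:exact-variance}
    s^2(x_{i,\sigma})
    =V_i+\kappa^2(\sigma\ell_i-d_i)^2q
      +2\kappa(\sigma\ell_i-d_i)(1-c_i)\gamma
      +(1-c_i)^2s^2(w).
\end{equation}
By \eqref{eq:probe-variance} and Lemma~\ref{lem:counts}(ii),
$q=(1+O(\tau))/K$. By \eqref{eq:given-w}, the slope of $\E_t[u\mid w]$ has
absolute value at most $2n/K$. Since $s^2(w)\le1/(NK)\le\tau^4/K^2$,
\begin{equation}
\label{eq:cross}
    |\gamma|\le2\tau^4n/K^3 .
\end{equation}
Also $c_i=O(\tau)$ and $d_i=c_i+O(\tau/K)$. Thus \eqref{eq:exact-variance}
implies
\begin{equation}
\label{eq:approx-variance}
    s^2(x_{i,\sigma})=V_i+\kappa^2q(\sigma-c_i)^2+O(\tau/K^2).
\end{equation}
Fix $i$. There are three cases.

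\emph{Case 1: $n_i$ is minimal and the counts are not all equal.}
The counts are integers, so $c_i\le-1/(4\Lambda)$. By
\eqref{eq:approx-variance},
\[
    s^2(x_{i,+})-s^2(x_{i,-})=-4\kappa^2qc_i+O(\tau/K^2)>0 .
\]

\emph{Case 2: $n_i$ is not minimal, or all counts are equal and $i\ne1$.}
Let $j$ have minimal count, with $j=1$ if all counts are equal, and let $l$ be
the third index. Then $D=1/r_i-1/r_j$ satisfies $D\ge1/2$ and $n_i-n_j\le2D$.
It follows that $c_j\le0$ and $c_i\le2r_iD$, so $(1-c_j)^2\ge1$ and
$(1+c_i)^2\le1+6r_iD$. A direct computation gives
$V_j-V_i=(r_j-r_i)\pi_l=Dr_ir_j\pi_l$. Hence
\[
    s^2(x_{j,+})-s^2(x_{i,-})
    \ge Dr_i\,(r_j\pi_l-6\kappa^2q)-O(\tau/K^2)>0,
\]
because $Kr_j\pi_l=0.495+O(\tau)$ and $6\kappa^2Kq=0.06+O(\tau)$.

\emph{Case 3: all counts equal $n/3$ and $i=1$.}
Here $c_1=0$ and $d_1=-r_1(1-\pi_1)\tau n/(3K)\le-\tau n/(4K^2)$. The exact
formula \eqref{eq:exact-variance} and the bound \eqref{eq:cross} give
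\[
    s^2(x_{1,+})-s^2(x_{1,-})
    =4\kappa\ell_1(-\kappa d_1q+\gamma)
    \ge\frac{4\kappa\ell_1n}{K^3}\Bigl(\frac{\kappa\tau}{5}-2\tau^4\Bigr)\ge0 .
\]
This includes the exact tie at $n=0$.
\end{proof}

\subsection{The stored signs bias the shared variable}

\begin{lemma}[Bias in an active block]
\label{lem:bias}
Every active block satisfies $\sqrt K\,m(w)\le O(\tau^{3/2})$. If
$(1+\tau)K\le\Pi\le(1+\tau)^2K$, then $\sqrt K\,m(w)\le-\tau/30$.
\end{lemma}

\begin{proof}
\emph{Means in a cell.}
Put $\nu=\sqrt K|m(w)|$ and, in a cell $g$,
$\mu=\sqrt K\{|m(u)|+\max_i|m(y_i)|\}$. By Lemma~\ref{lem:counts}(ii), the
residuals of the signed arms satisfy
\[
    K^{-1/2}\sum_{i,\sigma}|R_{x_{i,\sigma}}|\le\rho_g+30\tau(\mu+\nu).
\]
The second identity in \eqref{eq:normal} gives
\[
    |m(y_j)|\le\frac2K\sum_{i,\sigma}|R_{x_{i,\sigma}}|,
    \qquad
    (K/2+n_u)\,m(u)=S_u+\kappa\sum_{i,\sigma}\sigma\ell_iR_{x_{i,\sigma}} .
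\]
We have $K/2+n_u=(1+O(\tau))K$, $|K^{-1/2}S_u-U_g|\le\rho_g$, and
$\tau|U_g|\le\rho_g$. Therefore the quantity
\[
    \epsilon_g:=|\sqrt K\,m(u)-U_g|+\sqrt K\max_j|m(y_j)|
\]
is $O(\rho_g+\tau\mu+\tau\nu)$. Since $\mu\le|U_g|+\epsilon_g$, the term
$\tau\mu$ can be absorbed, and
\begin{equation}
\label{eq:cell-means}
    \epsilon_g=O(\rho_g+\tau\nu).
\end{equation}

\emph{The equation for $w$.}
Consider the damping arms that have been pulled. Let $\mathsf D$ be the
diagonal matrix of their counts, $\bar Y$ the vector of their sample means, and
$\mathsf C$ the prior covariance matrix of their variables $\eta_l$. By
\eqref{eq:normal}, their residual vector $R$ solves
$R=\mathsf D\{\bar Y-\mathsf CR-Gm(w)\1\}$. Thus
$R=\mathsf Q\{\bar Y-Gm(w)\1\}$, where
$\mathsf Q=(\mathsf D^{-1}+\mathsf C)^{-1}$ and
$0\preceq\mathsf Q\preceq\mathsf D$. Put
\[
    H=G^2\1^\top\mathsf Q\1\ge0,
    \qquad
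    J=G\1^\top\mathsf Q\bar Y,
    \qquad
    \bar n=\sum_gn_g,
    \qquad
    F=\sum_{a\text{ signed}}n_a\,m(a-w),
\]
with $H=J=0$ if no damping arm has been pulled. Applying \eqref{eq:normal} to
$w$ gives
\begin{equation}
\label{eq:w-equation}
    (NK+\bar n+H)\,m(w)=\overline W_b(\bar n)+J-F .
\end{equation}
Here $\bar n\le30\tau NK$, so $\overline W_b(\bar n)=o(N\sqrt K)$ by
\eqref{eq:walks}. By the Cauchy--Schwarz inequality and \eqref{eq:crude},
\[
    |J|\le G(\1^\top\mathsf D\1)^{1/2}(\bar Y^\top\mathsf D\bar Y)^{1/2}
    =O\bigl(GM\sqrt{K\log K}\bigr)=o(N\sqrt K).
\]
From \eqref{eq:cell-means} and \eqref{eq:averages} we get
$|F|=O\{\tau(1+\tau\nu)N\sqrt K\}$. Hence \eqref{eq:w-equation} gives
$\nu\le o(1)+O\{\tau(1+\tau\nu)\}$, and so $\nu\le1$. Since $\rho_g\ge\tau$,
\eqref{eq:cell-means} now shows that, in every round in which the block is
active,
\begin{equation}
\label{eq:signal}
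    \bigl|\sqrt K\,m(x_{i,\sigma}-w)-\sigma\kappa U_g\bigr|\le C_1\rho_g
    \qquad\text{for all }g,i,\sigma .
\end{equation}

\emph{The signs that were pulled.}
By Lemma~\ref{lem:counts}(i) and the monotonicity of $\Pi$, the block was
active at each of its earlier signed pulls. Suppose $\kappa|U_g|>C_1\rho_g$,
and let $\sigma_0$ be the sign of $U_g$. In each of those rounds,
\eqref{eq:signal} shows that every arm of cell $g$ with sign $\sigma_0$ had a
strictly larger mean than every arm of the cell with sign $-\sigma_0$. By
Lemma~\ref{lem:memory}, a first pull with sign $-\sigma_0$ would have been
dominated. All signed pulls in the cell therefore had sign $\sigma_0$.

Consequently, every signed arm $a$ that has been pulled satisfies
\[
    \sqrt K\,m(a-w)\ge\kappa|U_g|-3C_1\rho_g ,
\]
where $g$ is its cell. For the cells just considered this follows from
\eqref{eq:signal} with $\sigma=\sigma_0$. For the other cells it follows from
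\eqref{eq:signal} and $\kappa|U_g|\le C_1\rho_g$. Summing and using
\eqref{eq:averages},
\[
    \frac{F}{N\sqrt K}\ge\frac{\kappa}{2K}\min_gn_g-90C_0C_1\tau^{3/2}.
\]
With \eqref{eq:w-equation}, this proves the first claim. In the range of the
second claim, Lemma~\ref{lem:counts} gives $H=0$ and
$\min_gn_g\ge0.9\,\tau K$. Therefore
\[
    \sqrt K\,m(w)\le-\frac{0.045\,\tau-O(\tau^{3/2})-o(1)}{1+30\tau}
    \le-\frac\tau{30}. \qedhere
\]
\end{proof}

\begin{lemma}[Sum over blocks]
\label{lem:sum}
The variable $Z$ in \eqref{eq:optimal-arm} satisfies $s^2(Z)\le1/(4\Pi)$ and
$m(Z)\le1$. If $\Pi\ge K_2$, then $m(Z)\le-10$.
\end{lemma}

\begin{proof}
A block that has not expired has $K_b\ge\Pi/2$ and
$K_bs^2(w_b)\le\tau^4/K_b$. Lemma~\ref{lem:balance}(ii) covers the others.
Summing geometric series gives
\[
    s^2(Z)\le\Bigl(\frac{400}\tau\Bigr)^2
    \Bigl\{\sum_{K_b\ge\Pi/2}\frac{\tau^4}{K_b}
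       +\frac2{\tau\Pi}\sum_bK_b^{-1/4}\Bigr\}
    =\frac{O(\tau)+o(1)}{\Pi}\le\frac1{4\Pi}.
\]
Dormant blocks have $m(w_b)=0$ by Lemma~\ref{lem:counts}(i). For expired
blocks, Lemma~\ref{lem:balance}(ii) gives
\[
    \sum_{b\text{ expired}}\sqrt{K_b}\,|m(w_b)|
    =O\Bigl(\tau^{-5/2}\sqrt{\frac{\log\Pi}{\Pi}}\sum_{K_b<\Pi}K_b^{3/8}\Bigr)
    =O\bigl(\tau^{-7/2}\Pi^{-1/8}\sqrt{\log\Pi}\bigr)=o(1).
\]
At most seven blocks are active. Lemma~\ref{lem:bias} therefore gives
$m(Z)\le O(\sqrt\tau)+o(1)\le1$. If $\Pi\ge K_2$, choose $b$ with
$K_{b+1}\le\Pi<K_{b+2}$. This block contributes at most $-400/30$ to $m(Z)$,
and the others together contribute at most $1$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof-main}
\begin{proof}
\emph{GP--UCB lower bound.}
We show that, on $\calE$, the arm $a^\star$ is dominated in every round
$t\le t^\star$. Then $t^\star=\infty$. Every other arm has regret at least
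$5/12-1/4=1/6$, so Lemma~\ref{lem:event} gives \eqref{eq:main}.

Suppose first that some starter has not been pulled. It has mean zero and
variance one, so it would have dominated the first block arm to be pulled.
Thus no block arm has been pulled, $m(Z)=0$, and $\Pi=K_1/2$. It also dominates
any starter with one pull, whose mean is at most $-1$. Hence all starters have
nonpositive means, and $m(a^\star)\le0$. Since $s^2(a^\star)<1$, the unpulled
starter dominates $a^\star$.

Now suppose that every starter has been pulled. Let $a'$ have the largest
posterior variance among the starters and the block arms. By \eqref{eq:start}
and Lemma~\ref{lem:balance}(i), $m(a')\ge-2$. By Lemma~\ref{lem:sum},
\[
    s^2(a^\star)=\frac1{400}\sum_{i=1}^{100}s^2(e_i)+s^2(Z)\le\frac12s^2(a').
\]
It remains to show that $m(a^\star)\le-2$. If $\Pi\ge K_2$, then
$m(a^\star)\le5-10$. Suppose $\Pi<K_2$. A starter with $n\in[1,n_\ast]$ pulls
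has mean at most $-1$, below that of every block arm. It can be pulled again
only if its variance $1/(n+1)$ exceeds the reciprocal of the level in that
round, which requires $n+1<K_2\le n_\ast$. Thus every starter count is at most
$n_\ast$, and $m(a^\star)\le-5+1$. In both cases $a'$ dominates $a^\star$.

\emph{Minimax upper bound.}
From now on, constants may depend on $\alpha$, $\tau$, and $K_1$. For
$0<r\le1$, the number of block arms of norm at least $r$ is at most
$\sum_{K_b\le2/r^2}8N_b=O(r^{-2})$. Since $(1-2\alpha)/\alpha\ge2$,
\begin{equation}
\label{eq:arm-count}
    \#\{a:\|a\|\ge r\}=O\bigl(r^{-(1-2\alpha)/\alpha}\bigr).
\end{equation}
Take $r=T^{-\alpha}$. Retain these $O(T^{1-2\alpha})$ arms and the point $x=0$,
whose feature is zero. For every $f\in\calF$, the best retained reward is
within $r$ of $\max f$. On $L$ arms with unit Gaussian noise and gaps at most
two, MOSS has expected regret at most $39\sqrt{LT}+2L$
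(\citealp{audibert2009minimax}; \citealp[Theorem~9.1]{lattimore2020bandit}).
The total regret is therefore $O(T^{1-\alpha})$. Restarting on epochs of
doubling length removes the dependence on the horizon.

\emph{Minimax lower bound.}
Put $L=\lceil4T^{1-2\alpha}\rceil$ and $\Delta=\|v_L\|$, so that
$T^{-\alpha}/\sqrt5\le\Delta\le T^{-\alpha}$. Fix an algorithm, and let $T_j$
be its number of queries in the interval of $v_j$. Under $f=0$, some $j\le L$
has $\E T_j\le T/L\le T/4$. The parameter $\Delta v_j/\|v_j\|^2$ has norm at
most one. Its reward has maximum $\Delta$ and vanishes outside that interval.
The Kullback--Leibler divergence of the null history law from the law under
this parameter is at most $\Delta^2T/(2L)\le1/8$. By Pinsker's inequality,
$\E T_j\le T/2$ under this parameter, and the regret is at least $\Delta T/2$.

\emph{Information gain.}
Moving a design point to the midpoint of its interval can only increase the
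determinant. For a design with arm counts $n_a$ and $r=T^{-\alpha}$, Hadamard's
inequality bounds the log-determinant by
\[
    \sum_a\log(1+n_a\|a\|^2)
    \le Tr^2+\sum_a\log_+\frac{\|a\|^2}{r^2}
    =Tr^2+2\int_r^1\#\{a:\|a\|\ge s\}\frac{ds}{s}.
\]
By \eqref{eq:arm-count}, this is $O(T^{1-2\alpha})$. Conversely, put
$L'=\lfloor T^{1-2\alpha}\rfloor$ and query each of $v_1,\ldots,v_{L'}$ at
least $\lfloor T/L'\rfloor$ times. These arms are orthogonal and have norm at
least $T^{-\alpha}$, so $\Gamma_T\ge(L'/2)\log(3/2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:proof-sharp}
\begin{proof}
For $f\in\calF$ and $\delta\in(0,1)$, the self-normalized bound of
\citet{abbasi2012thesis} states that, with probability at least $1-\delta$,
\[
    |f(x)-m_t(x)|\le
    \Bigl[1+\sqrt{2\{\Gamma_{t-1}+\log(1/\delta)\}}\Bigr]s_t(x)
    \qquad\text{for all }t\text{ and }x;
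\]
see also \citet{whitehouse2023sublinear}. Let $\beta_t$ be the bracket with
$\delta=(t+1)^{-2}$. By optimism, the expected regret of round $t$ is at most
$2\beta_t\E s_t(X_t)+2(t+1)^{-2}$. Also,
\[
    \sum_{t\le T}s_t^2(X_t)
    \le\frac1{\log2}\sum_{t\le T}\log\{1+s_t^2(X_t)\}
    \le\frac{2\Gamma_T}{\log2}.
\]
Hence $\E_f\Reg_T=O(1+\beta_T\sqrt{T\Gamma_T})$, which is $o(T)$ when
$\Gamma_T=o(\sqrt T)$.

\citet{ma2026general} prove that
$\mathfrak R_T^\star=\Omega(\sqrt{T\Gamma_T/\log T})$ for every nonconstant
continuous kernel with $k(x,x)\le1$ on a compact subset of $\R^d$. If
$\mathfrak R_T^\star=O(T^{1-\alpha})$ with $\alpha>1/4$, it follows that
$\Gamma_T=O(T^{1-2\alpha}\log T)=o(\sqrt T)$. For a constant kernel the regret
is zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:acquisition}}
\label{app:proof-acquisition}
\begin{proof}
We check Definition~\ref{def:tuned}. Expected improvement is
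$\Phi(m_t(x),s_t(x))$ for a convex function $\Phi$ whose two partial
derivatives are positive when $s>0$. A point with $s_t(x)=0$ has feature zero,
and an unqueried padding arm has strictly larger expected improvement. Thus
$s_t(X_t)>0$. With derivatives evaluated at $X_t$, convexity and maximality
give
\[
    \partial_m\Phi\,\{m_t(x)-m_t(X_t)\}+\partial_s\Phi\,\{s_t(x)-s_t(X_t)\}\le0
    \qquad\text{for all }x .
\]
Take $\beta_t=\partial_s\Phi/\partial_m\Phi$.

A maximizer of the probability of improvement maximizes $s_t/(\zeta_t-m_t)$.
With $\beta_t=\{\zeta_t-m_t(X_t)\}/s_t(X_t)\in(0,\infty)$, we have
$m_t+\beta_ts_t\le\zeta_t$ everywhere, with equality at $X_t$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:linear}}
\label{app:proof-linear}
\begin{proof}
Let $b_T$ be the first index with $K_{b_T}\ge\sqrt T$. Keep the hub, the
starters, the blocks $b\le b_T$, and the arm $a^\star$ with the sum in
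\eqref{eq:optimal-arm} stopped at $b_T$. These $O(\sqrt T)$ arms span a
Euclidean space containing $\theta^\dagger$. In that space $m_t$ and $s_t$ are
the ridge prediction and the ellipsoidal width of LinUCB. MOSS gives minimax
regret $O(T^{3/4})$.

Appendix~\ref{app:trajectory} uses the existence of infinitely many blocks
only in Lemma~\ref{lem:sum}, to find a block $b$ with
$K_{b+1}\le\Pi<K_{b+2}$. In a round $t\le T\wedge t^\star$, some cell of block
$b_T$ has at most $T/N_{b_T}\le\tau^4K_{b_T}$ pulls. Then
\eqref{eq:probe-variance} gives $\Pi\le K_{b_T}$, so the required block has
been kept. The proof of Theorem~\ref{thm:main}(ii) now shows that, with
probability at least $p$, the arm $a^\star$ is not pulled in the first $T$
rounds.
\end{proof}

\section*{Statement on mathematical provenance}
\addcontentsline{toc}{section}{Statement on mathematical provenance}

\paragraph{Formulation.}
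The comparison on one fixed kernel and one fixed truth is that of
\citet{xu2026bellman}. We also take from that paper the idea of placing a
rewarding hub beside many low-amplitude actions at several scales, and the
truncation argument for the minimax upper bound. Noise stacks and the spike
lower bound are standard \citep{lattimore2020bandit}. Conditioning on an
unlucky start is the usual way to show that greedy rules fail.
Proposition~\ref{prop:sharp} is a consequence of the cited results and is not
claimed as new.

\paragraph{Adaptive bias.}
It is known that covariates chosen from past noise can turn many nuisance
coordinates into a large bias in one shared coordinate. The effect appears in
dynamic panel regression \citep{nickell1981biases}, in the Thompson sampling
counterexamples of \citet{hamidi2020frequentist}, and in the confidence lower
bounds of \citet{lattimore2023adaptive} and \citet{hu2026tight}. The new
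ingredients here are the cell \eqref{eq:signed}, which makes every tuned rule
generate such covariates, and the relay between blocks, which maintains the
bias at all times.

\end{document}
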